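# Parallel First-Order Optimization with k Unknown Parameters: A Tight k+1 Round Bound for Well-Conditioned Tame Families

Claude

*Autonomous unpublished manuscript*

## Abstract

How many adaptive rounds can an objective with finitely many unknown parameters force? A quadratic forces one. Over all functions on an interval with curvature in a fixed range $[1,\kappa]$, Li showed that accuracy $\delta$ costs order $\log(1/\delta)/\log(q+1)$ rounds of $q$ queries. We show that the dependence on accuracy disappears on every known *tame* family, meaning one definable in an o-minimal structure. If the family has $k$ real parameters and a bounded condition number, then $k+1$ rounds of gradient queries find an **exact** minimizer. The required width is finite and depends on the family. This holds in every dimension, and also for smooth nonconvex objectives with a uniform Polyak–Łojasiewicz inequality. The count is optimal: on an explicit $k$-parameter family of $C^\infty$ univariate functions, $k$ rounds fail at every finite width, even with randomization and function values. For strongly convex tame families on $\mathbb R^d$ we also prove the round bound

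$$O_d\left((k+1)\max\left\{1,\frac{\log(A\kappa)}{\log(q+1)}\right\}\right),$$

where $A$ depends only on the family. For $k\ge2$ and large $\kappa$, an example matches this bound for gradient-only algorithms. All results count exact queries and leave computation unrestricted.

## 1 Introduction

Li (2026) contrasts two problems on $[0,1]$. A strongly convex quadratic is minimized exactly from one batch of two gradients. A general $C^\infty$ function with $1\le f''\le\kappa$ requires

$$\Theta_\kappa\left(\max\left\{1,\frac{\log(1/\delta)}{\log(q+1)}\right\}\right)\tag{1.1}$$

rounds of $q$ value–gradient queries, for fixed $\kappa>1$ and small $\delta$.

Many objectives fall between these cases: their formula is known and their coefficients are not. Examples are splines with a given degree and number of unknown knots, and regularized Huber regression on unknown data of a given size. Such formulas can contain arbitrarily small features at unknown places, and hidden features of this kind are the source of (1.1). This leads to our question:

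> Can one finite formula with unknown coefficients sustain the lower bound (1.1) at all accuracies? If it cannot, after how many rounds must the bound stop?

It cannot. For sufficiently wide batches, the bound stops at the number of coefficients plus one.

**Why tame families?** Counting parameters is meaningful only under some regularity assumption. Li's hard functions form a countable subset of a convex class, so a single polygonal curve passes through all of them. O-minimality excludes this curve. It permits finite formulas built from arithmetic, exponentials, logarithms, case distinctions and partial minimization. In particular it permits compactly supported $C^\infty$ bumps, so exact shielding remains available to the adversary.

**Results.** We prove the following for a tame $k$-parameter family known to the algorithm.

- With a bounded condition number, $k+1$ rounds of some finite width give an exact minimizer. Consequently, boundedly many sequential queries do too. A uniform Polyak–Łojasiewicz inequality may replace strong convexity.
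- For every $k$ and every $\kappa>1$, some family needs $k+1$ rounds at every finite width, even for randomized value–gradient algorithms.
- For strongly convex families in fixed dimension, gradient algorithms obey (1.1) with $1/\delta$ replaced by a family-dependent multiple of $\kappa$ and with a prefactor $k+1$. For $k\ge2$ and large $\kappa$, some family attains this order when only gradients are available.
- For strongly convex semialgebraic families, the number of sequential queries is polynomial in the number of variables of the description. It is logarithmic in $\kappa$ and in the number and degree of the defining polynomials.

**Mechanism.** Call a reply *default* if it does not lower the dimension of the set of candidate parameters. That dimension can fall at most $k$ times. It therefore suffices to design one finite batch that either hits a minimizer or receives a non-default reply.

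We show that the default gradient norms lie on finitely many Lipschitz graphs, which we call branches. We then move to a near-minimizer of their upper envelope. An error bound forces the true gradient to vanish nearby, while at least one branch stays away from zero. That branch can be discarded. A finite batch anticipates every possible sequence of such eliminations.

**Position relative to prior work.** The bound (1.1), and the related bounds of Liu (2026) for weakly convex functions, concern infinite-dimensional classes. For jointly real-analytic families, Sontag (2002) shows that $2k+1$ generic experiments identify the unknown member, so one round suffices. Tame families need not be identifiable from finitely many queries (Remark 2.5).

Definability is a standard assumption in convergence analysis; see Ioffe (2009). Error bounds are a standard route to linear convergence; see Karimi et al. (2016). We are not aware of an earlier theorem deriving exact termination from their combination, or of an earlier determination of the number of rounds.

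Several ideas below are borrowed. Predicting the reply that preserves a rank goes back to Littlestone (1988), and Chase and Freitag (2019) develop its connection with model theory. Their rank, the Littlestone dimension, can be infinite for our families. Our near-minimizer is chosen as in Ekeland's (1974) variational principle. Both lower bounds use Li's device of placing the next perturbation on a linear part of the current one.

**Reading guide.** Section 2 sets up default replies, and Section 3 states the theorems. Sections 4 and 5 prove the upper bounds for wide and narrow batches. Section 6 constructs the hard families, and Section 7 discusses scope. Appendix A contains the semialgebraic estimate.

## 2 Model and elementary reduction

### 2.1 Function classes and oracle

Norms are Euclidean, and $B(x,t)$ is a closed ball. We normalize the lower curvature constant to one and use three classes.

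- $\mathcal I_\kappa$ consists of all $f\in C^2([0,1])$ with $1\le f''\le\kappa$, minimized over $[0,1]$.
- $\mathcal S^d_\kappa$ consists of the $1$-strongly convex functions on $\mathbb R^d$ with $\kappa$-Lipschitz gradient.
- $\mathcal P^d_\kappa\supseteq\mathcal S^d_\kappa$ consists of the functions on $\mathbb R^d$ that have a $\kappa$-Lipschitz gradient, attain their minimum $f^*$, and satisfy the Polyak–Łojasiewicz inequality $|\nabla f|^2\ge2(f-f^*)$.

Fix an o-minimal expansion of the real field. *Definable* means definable in it with real parameters. Examples are the semialgebraic sets and the real exponential field $\mathbb R_{\exp}$ (Wilkie, 1996). We use the following facts from van den Dries (1998, Chapters 3, 4 and 7).

**(O1)** First-order formulas preserve definability. A definable set has a finite partition into $C^1$ cells. A definable function of one variable is $C^1$ outside a finite set.

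**(O2)** In a definable family of sets, the finite members have bounded size, and dimension is a definable function of the index.

**(O3)** If all fibers of a definable surjection $W\to Y$ have dimension $e$, then $\dim W=\dim Y+e$. A nonempty definable set has dimension zero exactly when it is finite.

**Definition 2.1 (Tame family).** Let $X\subseteq\mathbb R^d$ be nonempty, closed and definable. Maps $O_\theta:X\to\mathbb R^m$, $\theta\in\Theta$, form a *tame $k$-parameter family* if $\Theta$ is definable, $\dim\Theta\le k$, and $(\theta,x)\mapsto O_\theta(x)$ is definable. A family of objectives is tame if its gradients form a tame family. This holds whenever $(\theta,x)\mapsto f_\theta(x)$ is definable.

**Assumption 2.2 (Interaction).** The algorithm knows the family and $\kappa$. In each round it submits at most $q$ points, chosen from earlier replies and its private seed. A *gradient algorithm* receives $\nabla f(x)$, and a *pair algorithm* receives $(f(x),\nabla f(x))$. Replies are exact and computation is free.

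**Assumption 2.3 (Guarantee).** The number of rounds has a hard cap. On every member, the output must be within $\delta$ of a minimizer, with probability at least $2/3$ if the algorithm is randomized. The output need not have been queried. *Exact minimization* means $\delta=0$.

### 2.2 What counting dimensions already gives

A *record* is a list $a=((x_1,y_1),\dots,(x_j,y_j))$ with $0\le j\le k$. Its candidate set is

$$V_a=\{\theta\in\Theta:O_\theta(x_i)=y_i\text{ for all }i\}.$$

We consider only records with $V_a\ne\emptyset$, and set $\dim\emptyset=-\infty$. The *default replies* are

$$\Gamma_a=\bigl\{(x,y):\dim\{\theta\in V_a:O_\theta(x)=y\}=\dim V_a\bigr\}.\tag{2.1}$$

By (O2), these sets form one definable family for each record length.

**Lemma 2.4 (Default replies).**

(i) *For each $x$, only finitely many $y$ satisfy $(x,y)\in\Gamma_a$.*

(ii) *Let $(x(t),y(t))$ be a definable curve in $\Gamma_a$. Every open interval in its domain contains an open subinterval on which $y(t)=O_\theta(x(t))$ for one fixed $\theta\in V_a$.*

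(iii) *Suppose that, given any truthful record $a$, one can within $T$ rounds either solve the problem or observe a reply outside $\Gamma_a$. Then $(k+1)T$ rounds solve the problem.*

*Proof.* Put $e=\dim V_a$. For (i), infinitely many default replies at $x$ would form a set of positive dimension. By (O3), its preimage in $V_a$ would have dimension greater than $e$.

For (ii), let $J$ be the interval. By (O3), the set

$$\{(t,\theta)\in J\times V_a:O_\theta(x(t))=y(t)\}$$

has dimension $e+1$. Its fibers over $V_a$ cannot all be finite, and an infinite definable subset of $J$ contains an interval.

For (iii), begin with the empty record. After each unsuccessful stage, append one non-default reply and ignore the others. The true parameter remains a candidate, and $\dim V_a$ decreases. Once this dimension is zero, every true reply is default, so the stage must solve the problem. There are at most $k+1$ stages. $\square$

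**Remark 2.5 (Why this is not yet an algorithm).** Add to a quadratic a bump of unknown position and arbitrarily small size. Any finite set of queries misses some such bump. Thus one cannot always force a non-default reply, or identify the function. We must show that whatever stays hidden does not prevent us from finding a minimizer.

## 3 Main results and proof architecture

**Theorem 3.1 (Exactly $k+1$ rounds).** *Fix $\kappa>1$ and $k\ge0$.*

(i) *For every tame $k$-parameter family contained in $\mathcal I_\kappa$ or in $\mathcal P^d_\kappa$, there is a finite $q_0$ such that, for every $q\ge1$, a deterministic gradient algorithm finds an exact minimizer in at most $(k+1)\lceil q_0/q\rceil$ rounds.*

(ii) *There is a tame $k$-parameter family of $C^\infty$ functions on $\mathbb R$, with $1\le f''\le\kappa$ and minimizers in $(0,1)$, on which every randomized pair algorithm needs at least $k+1$ rounds whenever*

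$$q\ge1,\qquad 0\le\delta\le\left(\frac{c_\kappa}{(k+1)q}\right)^{k+1}.\tag{3.1}$$

*Here $c_\kappa>0$ depends only on $\kappa$.*

Strong convexity allows a much better use of narrow batches.

**Theorem 3.2 (Round–width tradeoff for exact minimization).**

(i) *Let $\mathcal F$ be a tame $k$-parameter family of differentiable $1$-strongly convex functions on $\mathbb R^d$. There is $A\ge2$, depending only on $\mathcal F$, such that for all $\kappa,q\ge1$ a deterministic gradient algorithm exactly minimizes every member of $\mathcal F\cap\mathcal S^d_\kappa$ in*

$$O_d\left((k+1)\max\left\{1,\frac{\log(A\kappa)}{\log(q+1)}\right\}\right)\tag{3.2}$$

*rounds. For $q=1$, the number of queries is at most*

$$(k+1)\bigl(2+(d+1)\ln A+d(d+1)\ln(9d\kappa^3)\bigr).\tag{3.3}$$

(ii) *For every $k\ge2$ there is such a family, with $d=1$ and $C^\infty$ members, for which every randomized gradient algorithm that exactly minimizes $\mathcal F\cap\mathcal S^1_\kappa$ needs at least*

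$$\frac{k+1}{24}\max\left\{1,\frac{\log\kappa}{\log(q+1)}\right\}\tag{3.4}$$

*rounds. This holds for all $q\ge1$ and $\kappa\ge\kappa_0$, where $\kappa_0$ is an absolute constant.*

**Corollary 3.3 (Semialgebraic families).** *In Theorem 3.2(i), suppose that the graph of $(\theta,x)\mapsto f_\theta(x)$ is a coordinate projection of a subset of $\mathbb R^N$ defined by a Boolean combination of sign conditions on $s$ polynomials of degree at most $D$, with $s,D\ge2$. Then $N^{O(1)}\log(sD\kappa)$ gradient queries suffice for exact minimization. The implied constants are absolute.*

### 3.1 The zero-finding statement behind the theorem

Theorem 3.1(i) uses only two properties of the gradient. For $\kappa\ge1$, call $r:X\to[0,\infty)$ a *$\kappa$-residual* if it is $\kappa$-Lipschitz, has a zero, and satisfies

$$\operatorname{dist}(x,r^{-1}(0))\le r(x)\qquad(x\in X).\tag{3.5}$$

The zeros need not be isolated, and $X$ need not be convex.

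**Theorem 3.4 (Exact zeros of tame residuals).** *For every tame $k$-parameter family of $\kappa$-residuals there is a finite $q_0$ such that a deterministic algorithm finds an exact zero in $k+1$ rounds of at most $q_0$ evaluations.*

## 4 A finite batch that forces progress

In this section $O_\theta=r_\theta$ is a tame family of $\kappa$-residuals. Tameness supplies finitely many branches. The elimination of those branches is a purely metric argument.

### 4.1 Default replies lie on Lipschitz branches

We use the decomposition theorem of Kurdyka and Parusiński (2006), in its form with parameters. There is $c_d\ge1$ such that every definable $D\subseteq\mathbb R^p\times\mathbb R^d$ has a finite definable partition with the following property. In each fiber over $\mathbb R^p$ of each part, any two points $x,x'$ are joined by a piecewise $C^1$ arc of length at most $c_d|x-x'|$.

**Lemma 4.1 (Branches).** *There is $M\ge1$, depending only on the family, such that every $\Gamma_a$ is covered by the graphs of $M$ nonnegative $c_d\kappa$-Lipschitz functions on $X$.*

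*Proof.* Fix the record length and partition $\{(a,x,y):(x,y)\in\Gamma_a\}$ into $C^1$ cells. By Lemma 2.4(i), each cell is the graph of a $C^1$ function $h\ge0$ over a cell $D$ in $(a,x)$-space.

A nonempty fiber $D_a$ is a $C^1$ cell. Some coordinate projection maps it diffeomorphically onto an open set, so each of its tangent vectors is the velocity of a definable $C^1$ curve $\gamma$ in $D_a$. By Lemma 2.4(ii), $h_a\circ\gamma$ agrees locally with some $r_\theta\circ\gamma$ on a dense open set. On that set,

$$|(h_a\circ\gamma)'|\le\kappa|\gamma'|.$$

By continuity the inequality holds everywhere. Thus the differential of $h_a$ along $D_a$ has norm at most $\kappa$.

Apply the decomposition theorem to $D$. Integration along the arcs shows that $h_a$ is $c_d\kappa$-Lipschitz on the fiber $E$ of each part. When $E$ is nonempty, the formula $\inf_{u\in E}\{h_a(u)+c_d\kappa|x-u|\}$ extends it to a nonnegative function on $X$ with the same constant. The number of parts is independent of $a$, and there are only $k+1$ record lengths. $\square$

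### 4.2 Eliminating one branch at a time

**Proposition 4.2 (Branch elimination).** *Let $\ell\ge1$, and let $\rho_1,\dots,\rho_M:X\to[0,\infty)$ be $\ell$-Lipschitz. There is a set $P\subseteq X$ with*

$$|P|\le4(5\ell)^{2dM}$$

*such that every $\ell$-residual $r$ has a point $p\in P$ at which either $r(p)=0$ or $r(p)\notin\{\rho_1(p),\dots,\rho_M(p)\}$.*

*Proof.* We first build a tree without reference to $r$. A node is a triple $(x,t,S)$ with $x\in X$, $t>0$ and $S\subseteq\{1,\dots,M\}$. The root has an arbitrary point $x_0$, the scale $t_0=1+\max_j\rho_j(x_0)$, and the full index set.

*The children of a node.* A node with $S=\emptyset$ is a leaf. Otherwise put

$$\Phi=\max_{j\in S}\rho_j,\qquad\Psi=\min\{\Phi,t\}.$$

Choose $z\in X$ minimizing $\Psi(u)+|u-x|/2$. It exists because $X$ is closed and this function is continuous and coercive. Put $s=\Psi(z)$. Comparing $z$ with $x$, and then with an arbitrary $u\in X$, gives

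$$|z-x|+2s\le2t,\qquad\Phi(u)\ge\Psi(u)\ge s-\tfrac12|u-z|.\tag{4.1}$$

If $s=0$, the node is a leaf. If $s>0$, set $t'=s/(12\ell)$ and choose a maximal $(t'/\ell)$-separated subset of $X\cap B(z,s)$. By a volume comparison, this net has at most $(1+24\ell^2)^d\le(5\ell)^{2d}$ points. For each net point $x'$, (4.1) provides $j\in S$ with

$$\rho_j(x')\ge s/2.\tag{4.2}$$

Choose one such $j$ and create the child $(x',t',S\setminus\{j\})$.

The tree has depth at most $M$, hence at most $2(5\ell)^{2dM}$ nodes. Let $P$ consist of the points $x$ and $z$ of all nodes.

*Following a residual down the tree.* Suppose, for a contradiction, that at every point of $P$ the value of $r$ is positive and agrees with some branch. Call a node *valid* if

$$r(x)\le t,\qquad r(u)\ne\rho_j(u)\quad\text{for all }j\notin S\text{ and }u\in X\cap B(x,2t).$$

The root is valid. Every valid node has $S\ne\emptyset$, since $r(x)$ agrees with some branch. We show that every valid node has a valid child, which is impossible in a finite tree.

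First, $r(z)\le s$. If $s=t$, then (4.1) forces $z=x$, and validity gives the claim. If $s<t$, then $s=\Phi(z)$. Since $z\in B(x,2t)$, any branch agreeing with $r$ at $z$ has its index in $S$, and the claim follows again. In particular $s>0$.

By (3.5), $r$ has a zero in $X\cap B(z,s)$. Some net point $x'$ is within $t'/\ell$ of that zero, so $r(x')\le t'$. Let $j$ be the index removed at this child. For $u\in X\cap B(x',2t')$, (4.2) gives

$$\rho_j(u)-r(u)\ge\frac s2-t'-4\ell t'\ge\frac s2-5\ell t'=\frac s{12}>0.$$

The indices removed earlier remain excluded, because (4.1) gives

$$B(x',2t')\subseteq B(z,2s)\subseteq B(x,2t).$$

The child is therefore valid. $\square$

### 4.3 Completion of the wide-batch upper bound

*Proof of Theorem 3.4.* Given a record $a$, apply Proposition 4.2 to the branches from Lemma 4.1, with $\ell=c_d\kappa$. Query all of $P$ in one round. Some reply is zero or lies outside $\Gamma_a$. Lemma 2.4(iii) applies with $T=1$ and $q_0=\lceil4(5c_d\kappa)^{2dM}\rceil$. $\square$

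*Proof of Theorem 3.1(i).* For $f\in\mathcal P^d_\kappa$, the zeros of $\nabla f$ are exactly the minimizers. The Polyak–Łojasiewicz inequality implies the growth bound

$$f(x)-f^*\ge\tfrac12\operatorname{dist}(x,\arg\min f)^2$$

(Karimi et al., 2016, Theorem 2 and its proof). Combining the two inequalities shows that $|\nabla f|$ is a $\kappa$-residual.

For $f\in\mathcal I_\kappa$, let $T(x)$ be the projection of $x-f'(x)/\kappa$ onto $[0,1]$. This map is $(1-1/\kappa)$-Lipschitz, and its fixed point is the constrained minimizer $x^*$. Hence $|x-T(x)|\ge|x-x^*|/\kappa$, and $\kappa|x-T(x)|$ is a $2\kappa$-residual.

In both cases the residuals form a tame family, and one gradient determines one residual value. Apply Theorem 3.4 and split each batch into $\lceil q_0/q\rceil$ rounds. $\square$

## 5 Progress with narrow batches

We now prove Theorem 3.2(i), taking $O_\theta=\nabla f_\theta$. Strong convexity confines small default gradients to the vicinity of finitely many points. Those points can be searched without querying all of them.

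### 5.1 Small default gradients have anchors

**Lemma 5.1 (Anchors).** *There is $A\ge2$, depending only on $\mathcal F$, such that every record $a$ has a nonempty set $Z_a\subseteq\mathbb R^d$ with $|Z_a|\le A$ and*

$$\operatorname{dist}(x,Z_a)\le d\,|y|\qquad\text{for all }(x,y)\in\Gamma_a.\tag{5.1}$$

*Proof.* Choose compact sets $K_\varepsilon\subseteq\Gamma_a$, definable in $(a,\varepsilon)$, that increase to $\Gamma_a$ as $\varepsilon\downarrow0$. To obtain them, partition $\{(a,x,y):(x,y)\in\Gamma_a\}$ into cells. Each cell $C$ is locally closed. Keep its points of norm at most $1/\varepsilon$ and distance at least $\varepsilon$ from $\overline C\setminus C$, and take the fiber of their union over $a$.

Fix a coordinate $i$. Among the points of $K_\varepsilon$ with $x_i=t$, if there are any, consider those minimizing $|y|$. Let $(x(t),y(t))$ be the lexicographically first. This is a definable curve.

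Call $t\in\mathbb R$ *ordinary* if it has a neighborhood of one of the following two kinds:

- the curve is nowhere defined on it;
- the curve is defined and $C^1$ on it, and each of the functions $y_j$ and $|y_j'|-d^{-1/2}$ has constant sign in $\{-,0,+\}$.

By (O1), the set $E_\varepsilon$ of remaining points is finite. By (O2), $|E_\varepsilon|\le b$ for some $b$ independent of $a$, $\varepsilon$ and $i$.

Let $J$ be a component of $\mathbb R\setminus E_\varepsilon$ on which the curve is defined. Lemma 2.4(ii) and strong convexity give a subinterval on which

$$|y(t)-y(t')|\ge|x(t)-x(t')|\ge|t-t'|.$$

So $|y_j'|\ge d^{-1/2}$ for some $j$ at some point of $J$, and hence throughout $J$. This $y_j$ is strictly monotone and has constant sign. Moving from $t$ in the direction that decreases $|y_j|$, one must leave $J$ within distance $\sqrt d\,|y_j(t)|$. Since the curve minimizes $|y|$,

$$\operatorname{dist}(x_i,E_\varepsilon)\le\sqrt d\,|y|\qquad\text{for all }(x,y)\in K_\varepsilon.\tag{5.2}$$

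List $E_\varepsilon\cup\{0\}$ as a $(b+1)$-tuple, with repetitions allowed. Along some sequence $\varepsilon\downarrow0$, these tuples converge in $[-\infty,\infty]^{b+1}$. Let $E^i$ be the set of finite limiting entries.

A fixed $(x,y)\in\Gamma_a$ eventually belongs to $K_\varepsilon$, and some entry of the tuple witnesses (5.2) infinitely often. Thus $\operatorname{dist}(x_i,E^i)\le\sqrt d\,|y|$. The product $Z_a=E^1\times\dots\times E^d$ satisfies (5.1) and has at most $(b+1)^d$ points. $\square$

### 5.2 Searching a finite set

The next lemma is a standard cutting argument; compare Har-Peled et al. (2019). It uses two facts about a finite set $Q\subseteq\mathbb R^d$. First, $Q$ has a *centerpoint*: a point such that every closed halfspace containing it contains at least $|Q|/(d+1)$ points of $Q$. Second, for $0<\varepsilon<1$ it has a *weak $\varepsilon$-net*: a set of at most $C_d\varepsilon^{-(d+1)}$ points meeting every convex set that contains at least $\varepsilon|Q|$ points of $Q$ (Alon et al., 1992).

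**Lemma 5.2 (Finite search).** *Let $f\in\mathcal S^d_\kappa$ have minimizer $x^*$, and let $P\subseteq\mathbb R^d$ be finite and nonempty. In $O_d(1+\log|P|/\log(q+1))$ rounds, a deterministic gradient algorithm can query a set containing a point $x$ with*

$$|x-x^*|\le\sqrt\kappa\,\operatorname{dist}(x^*,P).$$

*For $q=1$, at most $1+(d+1)\ln|P|$ queries suffice.*

*Proof.* After querying $x$, discard every $p\in P$ with $\langle\nabla f(x),p-x\rangle\ge0$. Such a point has $f(p)\ge f(x)$. Once all of $P$ is discarded, some query satisfies

$$\tfrac12|x-x^*|^2\le f(x)-f^*\le\min_Pf-f^*\le\tfrac\kappa2\operatorname{dist}(x^*,P)^2.$$

Querying a centerpoint of the survivors discards at least a $1/(d+1)$ fraction of them. This gives the sequential bound, and also the stated order for $q<\max\{2,C_d^2\}$.

For larger $q$, query a weak $\varepsilon$-net of the survivors with $\varepsilon=q^{-1/(2d+2)}$. It has at most $C_d\sqrt q\le q$ points. The new survivors lie in an intersection of open halfspaces containing none of the queries. Their number therefore falls by a factor of at least $1/\varepsilon$. $\square$

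### 5.3 Completion of the narrow-batch upper bound

*Proof of Theorem 3.2(i).* Fix a truthful record $a$, and write $\Delta=\operatorname{dist}(x^*,Z_a)$. Apply Lemma 5.2 to $Z_a$. Let $\hat x$ be the query with the smallest gradient norm, and call that norm $\rho$. Then

$$\rho\le\kappa^{3/2}\Delta,\qquad x^*\in B(\hat x,\rho).$$

If $\rho=0$, return $\hat x$. Otherwise $\Delta>0$. Take a net of $B(\hat x,\rho)$ with mesh $\rho/(4d\kappa^3)$ and at most $(9d\kappa^3)^d$ points, and apply Lemma 5.2 again. Some query now satisfies $|x-x^*|\le\Delta/(4d\kappa)$. Hence

$$d\,|\nabla f(x)|\le\frac\Delta4<\frac{3\Delta}4\le\operatorname{dist}(x,Z_a).$$

By (5.1), its reply is not default. Adding the costs of the two searches and applying Lemma 2.4(iii) gives (3.2) and (3.3). $\square$

## 6 Smooth families that attain the bounds

Put $e(x)=\exp(-1/x)$ for $x>0$ and $e(x)=0$ otherwise, and let

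$$S(x)=\frac{e(x)}{e(x)+e(1-x)}.$$

This nondecreasing $C^\infty$ function is zero for $x\le0$ and one for $x\ge1$. The gradients constructed below are given by finite formulas in $S$ and $S'$, so they are definable in $\mathbb R_{\exp}$.

### 6.1 One round for each parameter

Li's recursion stores one bit at each of many prescribed scales. Here the scales themselves are the unknowns. Each one determines where the next perturbation lies, and the next perturbation can be made too narrow for any given batch width.

*Proof of Theorem 3.1(ii).* Let $b(x)=xS(2-2|x|)$. This $C^\infty$ function is supported in $[-1,1]$ and equals $x$ on $[-1/2,1/2]$. Put $\lambda=(\kappa+1)/2$, and fix $0<c\le1/4$ with $\lambda c\|b''\|_\infty\le(\kappa-1)/2$.

**The recursion.** The parameters are $t_1,\dots,t_k\in(0,1/4]$ and a sign $\sigma\in\{-1,1\}$. Their set has dimension $k$. Put $t_0=1/4$ and $t_{k+1}=\sigma t_k$. Starting from

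$$h_0=1,\qquad z_0=\tfrac12,\qquad f_0(x)=\tfrac\lambda2(x-z_0)^2,$$

define, for $1\le i\le k+1$,

$$h_i=t_ih_{i-1},\qquad z_i=z_{i-1}+ch_i,\qquad f_i(x)=f_{i-1}(x)-\lambda ch_i^2\,b\!\left(\frac{x-z_{i-1}}{h_i}\right).\tag{6.1}$$

The objective is $f=f_{k+1}$.

**Curvature and minimizer.** Perturbation $i$ is supported in $J_i=[z_{i-1}-|h_i|,z_{i-1}+|h_i|]$ and is linear on the middle half of $J_i$. That middle half contains $J_{i+1}$, because $c+1/4\le1/2$. At each point, at most one perturbation therefore has a nonzero second derivative. This gives $1\le f''\le\kappa$.

By induction, $f_i'(x)=\lambda(x-z_i)$ on the middle half of $J_i$. The minimizer is consequently

$$z_{k+1}=z_k+\sigma ch_kt_k\in J_1\subseteq[1/4,3/4].\tag{6.2}$$

For $i\le k$, the functions $f$ and $f_i$ have the same values and derivatives outside $J_{i+1}$.

**The prior.** Given $q$, put $n=10(k+1)q$ and $\tau=c/(9n)$. Draw $t_1,\dots,t_k$ independently and uniformly from

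$$\{\tau(1+j/n):0\le j<n\},$$

and draw $\sigma$ uniformly and independently.

**An auxiliary run.** Consider an algorithm with at most $k$ rounds. In an auxiliary run with the same seed, answer round $i$ using $f_i$. Batch $i$ then depends only on the seed and $t_1,\dots,t_{i-1}$.

Condition on these quantities. The point $z_i$ is uniform on $n$ locations with spacing

$$c\tau h_{i-1}/n=9\tau^2h_{i-1}.$$

The interval $J_{i+1}$ is centered at $z_i$ and has radius at most $4\tau^2h_{i-1}$. A fixed query can thus belong to $J_{i+1}$ for at most one value of $t_i$.

With probability at least $1-kq/n\ge9/10$, every auxiliary batch $i$ avoids $J_{i+1}$. On that event, induction over the rounds shows that the real and auxiliary runs coincide.

The auxiliary output does not depend on $\sigma$. By (6.2), the two signs give minimizers at distance at least $2c\tau^{k+1}$. If $\delta<c\tau^{k+1}$, that output is correct for at most one sign. The real success probability is then at most $1/2+1/10<2/3$. Condition (3.1), with $c_\kappa=c^2/100$, ensures this bound on $\delta$. $\square$

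### 6.2 One ordered search for each parameter

With a large condition number, each level can hide its successor among order $\kappa$ locations. A gradient taken outside the correct location reveals only the side on which it lies.

*Proof of Theorem 3.2(ii).* Let $H=\|S'\|_\infty$ and $w=1+2H$. Define

$$\chi(x)=\operatorname{sign}(x)\,S(2|x|-1),\qquad\beta(x)=1-S\!\left(\frac{|x|-1}{2H}\right).$$

Both functions are smooth. The cutoff $\beta$ equals one on $[-1,1]$, is supported in $[-w,w]$, and satisfies $|\beta'|\le1/2$.

**One level.** For $|t|\le1/2$ and $K\ge2$, put

$$\chi_t=\chi-t(1-\chi^2),\qquad p_t(x)=2\beta(x)\,\chi_t(K(x-t)).$$

Since $\chi_t'=\chi'(1+2t\chi)\in[0,4H]$, the function $\chi_t$ is nondecreasing from $-1$ to $1$. It follows that $-1\le p_t'\le1+8HK$. Moreover,

$$p_t(x)=\begin{cases}-2\beta(x),&x\le t-1/K,\\-2t,&|x-t|\le1/(2K),\\2\beta(x),&x\ge t+1/K.\end{cases}\tag{6.3}$$

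**The recursion.** Put $n=k-1$. The $k$ parameters are $K\ge2$ and $t_1,\dots,t_n\in[-1/2,1/2]$. Set $h_i=(2wK)^{-(i-1)}$, $z_0=0$ and $z_i=z_{i-1}+h_it_i$. Define $f$ by $f(0)=0$ and

$$f'(x)=2x+\sum_{i=1}^nh_i\,p_{t_i}\!\left(\frac{x-z_{i-1}}{h_i}\right).\tag{6.4}$$

Term $i+1$ is supported within $wh_{i+1}=h_i/(2K)$ of $z_i$. Term $i$ equals the constant $-2h_it_i$ there. At most one term therefore has a nonzero derivative at any point, so $1\le f''\le3+8HK$. Near $z_n$ we have $f'(x)=2(x-z_n)$, so $z_n$ is the minimizer.

**The prior.** Take $K=(\kappa-3)/(8H)$. Draw each $t_i$ independently and uniformly from a grid of spacing $3/K$ in $[-1/2,1/2]$ having $N\ge K/3$ points. For a sufficiently large absolute $\kappa_0\ge2$ and all $\kappa\ge\kappa_0$, we have $K\ge2$ and $N\ge\frac32\sqrt\kappa$.

The window $W_i=[z_i-h_i/K,z_i+h_i/K]$ contains the minimizer and the supports of all later terms. Given $t_1,\dots,t_{i-1}$, its $N$ possible positions are disjoint. Thus the $N^n$ instances have distinct minimizers.

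**Counting outputs.** Fix the seed of an $R$-round algorithm. We simulate it by asking questions with at most $2q+1$ answers. Suppose that $t_1,\dots,t_{i-1}$ are known and a batch has been submitted. Ask for the first query lying in $W_i$ or, if there is none, for the gap between queries that contains $W_i$. The two unbounded gaps are included.

An answer of the first kind identifies $t_i$. We then move to level $i+1$ with the same batch. An answer of the second kind determines all replies in the batch, by (6.3) and (6.4). We then move to the next round. No questions are needed once all $n$ levels are known.

At most $R+n$ questions therefore determine the output. Each output is correct for at most one instance. Averaging over the seed gives

$$(q+1)^{2(R+n)}\ge(2q+1)^{R+n}\ge\tfrac23N^n\ge\kappa^{n/2}.$$

Let $\mathcal F$ be the union of this family and the $k$-parameter family of Section 6.1 with condition number $2$. It is again a tame $k$-parameter family. The second part forces $R\ge k+1>n$, and so

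$$2R\ge R+n\ge\frac{(k-1)\log\kappa}{4\log(q+1)}.$$

Since $k-1\ge(k+1)/3$ for $k\ge2$, this proves (3.4). $\square$

## 7 What the count explains, and what remains open

Li's lower bound uses deeper constructions as the accuracy increases. Theorem 3.1 shows that this growth is unavoidable: no single tame family with bounded condition number supports a lower bound that diverges as $\delta\downarrow0$. Within a tame family, each real parameter can cost one round against arbitrarily wide batches, and a final discrete choice can cost one more.

**The width must depend on the family.** Li's depth-$n$ construction has finitely many members, so it has $k=0$. It can be carried out with a definable bump, and it requires order $n$ sequential queries. Hence neither $q_0$ nor $A$ can be bounded in terms of $k$, $d$ and $\kappa$ alone. Corollary 3.3 bounds the cost through the size of a description. We have no comparable explicit bound in the nonconvex case.

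**Both residual conditions are needed.** Let $K$ vary in (6.4). The functions $|f'|$ satisfy (3.5) but have no common Lipschitz constant. After division by $3+8HK$, they are $1$-Lipschitz but have no common error bound. In either form, the count in Section 6.2 excludes a uniform bound on rounds at any fixed width.

**Beyond minimization.** Let $T_\theta:X\to X$ be a tame $k$-parameter family of contractions with a common factor $\gamma<1$. Then $|x-T_\theta(x)|/(1-\gamma)$ is a $2/(1-\gamma)$-residual. Theorem 3.4 finds the exact fixed point in $k+1$ rounds of finite width.

**Remaining quantitative questions.** The lower bound of $k+1$ rounds allows function values. The lower bound involving $\log\kappa$ does not, and we do not determine the dependence on $\kappa$ for pair algorithms. We also do not optimize the dependence on $d$. Finally, the algorithms test exact membership in $\Gamma_a$. The results therefore give no bounds on running time and no guarantees for rounded replies.

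## A Additional details

### A.1 Counting anchors in a semialgebraic family

*Proof of Corollary 3.3.* We use the following form of quantifier elimination (Basu et al., 2006, Chapter 14). Consider a formula in $v$ variables involving $s'\ge2$ polynomials of degree at most $D'\ge2$. Eliminating one block of like quantifiers gives a formula in which the number and degrees of the polynomials are at most $(s'D')^{O(v^2)}$. The bound is independent of the real coefficients.

Call a set *small* if it lies in a space of dimension $N^{O(1)}$ and has a quantifier-free description in which the number and degrees of the polynomials are at most $(sD)^{N^{O(1)}}$. Smallness survives any absolute number of operations of two kinds: eliminating one quantifier block, and taking a Boolean combination of at most $2^{N^{O(1)}}$ small sets.

Fix a record $a$ and $\varepsilon>0$, treating them as coefficients. We may assume $k\le N$. We follow the proof of Lemma 5.1.

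1. The graph of $f_\theta(x)$ is small. For a differentiable convex function, $y=\nabla f_\theta(x)$ holds exactly when $f_\theta(u)\ge f_\theta(x)+\langle y,u-x\rangle$ for all $u$. Hence the gradient graph is small, and so is $V_a$.

2. Put $e=\dim V_a$. A semialgebraic set has dimension at least $e$ exactly when one of its coordinate projections to $\mathbb R^e$ contains a ball. For $e=0$, this means that it is nonempty. There are at most $2^N$ projections to consider, and each condition uses three quantifier blocks. Thus $\Gamma_a$ is small.

3. Write $\Gamma_a$ as a union of sets, each prescribing the sign of every defining polynomial. Replace $P>0$ by $P\ge\varepsilon$ and $P<0$ by $P\le-\varepsilon$, and intersect with $B(0,1/\varepsilon)$. The resulting sets are compact and small, and they increase to $\Gamma_a$. Use them as $K_\varepsilon$.

4. Selecting the lexicographically first minimizer of $|y|$ uses one universal block, so the selected curve is small. Its derivative, continuity of that derivative, and local constancy of the relevant signs each use an absolute number of blocks. Hence $E_\varepsilon$ is small.

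Every point of a finite semialgebraic subset of $\mathbb R$ is a root of one of its nonzero defining polynomials. Therefore $|E_\varepsilon|\le(sD)^{N^{O(1)}}$, uniformly in $a$ and $\varepsilon$. Since $d\le N$, Lemma 5.1 holds with

$$\ln A\le N^{O(1)}\log(sD).$$

Substitution into (3.3) completes the proof. $\square$
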